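\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Sample-Path Proof for Almost Boltzmann Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost Boltzmann Exploration (ABE) alternates short phases of round-robin play
with long phases of softmax play. In \citet{ABE}, it was shown to have
$O(K\log^{1+\alpha}T)$ regret for stochastic multi-armed bandit (MAB) problems
with $K$ arms, by estimating the probability of a mistake in every time slot.
In this paper, we prove the same finite-time theorem without any such estimate.
A single random variable $W$, a weighted count of the sample sizes at which an
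average reward is misleading, controls all the softmax phases on every sample
path, and $\E[W]$ is bounded by a geometric series. The proof uses only
Hoeffding's inequality for a fixed number of samples. It gives explicit
constants, holds for every $\alpha>0$, and applies unchanged to
graph-structured feedback.
\end{abstract}

\section{Introduction}

Boltzmann exploration pulls each arm with probability proportional to an
exponential of its average reward. By itself, this rule can abandon the best
arm after a few unlucky samples \citep{BGE}. The ABE algorithm of \citet{ABE}
prevents this by inserting phases of pure exploration, whose lengths are set by
two parameters $c,\alpha>0$. For $K$ arms with gaps $\Delta_k$, the main result
of that paper (its Theorem~1) is the regret bound
\begin{equation}\label{eq:original}
\E[R(T)]\le\sum_{k\ne1}\bigg\{
c\,\frac{\Delta_k\{\log(\frac TK+2)+1\}^{\alpha+1}}{\alpha+1}
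+2(1+2c)K2^{\gamma_k}\Delta_k+O\Big(\frac{c^2K^2}{\Delta_k}\Big)\bigg\},
\end{equation}
where $\log$ is to base $2$ and
\begin{equation}\label{eq:gamma}
\gamma_k=\Big\{\frac{16\ln2}{\Delta_k^2}\cdot\frac{2(\alpha+1)}{c}\Big\}^{1/\alpha}.
\end{equation}

The only earlier proof of \eqref{eq:original} known to us is the original one,
which consists of four lemmas and a corollary. It inverts the phase schedule in
order to express the number of samples in terms of the time $t$. For each $t$,
it splits a mistake into three events, as in the proof of Theorem~2 of
\citet{BGE}. One event is handled by conditioning, and the other two by union
bounds over the random sample sizes. The resulting estimates are then summed
over $t$.

Pure exploration has a longer history in combination with greedy play, where
regret close to logarithmic goes back at least to \citet{AT}. In \citet{DSEE},
a short slot-by-slot proof is given for averages formed from the exploration
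samples alone. The sample sizes are then deterministic, which is not the case
for ABE. The bound of \citet{FE} allows all the samples to be used, and is again
a sum of estimates for individual slots. Closest in spirit to our argument is
\citet{CK}, where the strong law of large numbers shows that the averages are
eventually accurate on almost every sample path. This gives almost sure
asymptotics, but no bound on the expected regret.

These results suggest a question: can an equally direct sample-path argument
give the finite-time bound \eqref{eq:original}, including its constants? We
show that it can. Our contributions are the following:
\begin{enumerate}
\item We bound the total cost of the Boltzmann phases by one sample-path
inequality that is linear in a random variable $W$ (Lemma~\ref{lem:boltzmann}).
This replaces the lower bound on the phase index in terms of $t$, the
conditioning, the union bounds at each $t$, and the summation of the resulting
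failure probabilities over time.
\item We obtain an explicit bound (Theorem~\ref{thm:main}) that implies
\eqref{eq:original} for all $\alpha,c>0$. The inversion of the schedule in
\citet[Lemma~1]{ABE} is proved only for $\alpha\le1$, and can fail for larger
$\alpha$.\footnote{It asserts that slot $t$ lies in an iteration of index at
least $\log\frac{t}{2(1+2c)K}$. For $c=1$ and $\alpha=5$, iteration $2$ ends at
$t=39K$, while $\log\frac{39}{6}>2$.} Our proof does not need this step.
\item The same lemma gives the bound for graph-structured feedback in
\citet[Theorem~2]{ABE}.
\end{enumerate}

We retain from \citet{ABE} the separate treatment of the two kinds of phases and
the count of the pure exploration pulls. The tolerance $\Delta_k/4$ and the
comparison of the softmax weights of arms $k$ and $1$ appear both there and in
\citet{BGE}. Counting errors by sample size is a familiar device in the analysis
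of bandits (see \citealp{AG}), and weighting rare events to control the last one
that occurs is a quantitative form of the Borel--Cantelli lemma (see
\citealp{EH,EHS}). What we add is the observation that one such weighted count,
matched to the doubling phase lengths, accounts for all the estimation errors
of ABE.

\section{Algorithms}

\subsection{Stochastic MAB Problem}

There are $K\ge2$ arms with rewards in $[0,1]$; this includes the Bernoulli
rewards of \citet{ABE}. The reward vectors are i.i.d.\ over time slots. Arm $k$
has mean $\mu_k$, and $\Delta_k=\mu_1-\mu_k>0$ for $k\ne1$. If $\tau_k(T)$ is
the number of pulls of arm $k$ in the first $T$ slots, the expected regret is
\[
\E[R(T)]=\sum_{k\ne1}\Delta_k\,\E[\tau_k(T)].
\]
Let $r_k(t)$ be the average of all rewards observed from arm $k$ in the first
$t$ slots, with $r_k(t)=0$ if there are none. Algorithm~\ref{alg:abe} restates
ABE in this notation.

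\begin{algorithm}[h]
\caption{ABE \citep{ABE}, with parameters $\eta,\alpha,c>0$}\label{alg:abe}
\begin{algorithmic}[1]
\For{iteration $i=1,2,\dots$}
\State \emph{Pure exploration phase:} make $\lfloor ci^\alpha\rfloor$ passes
through the $K$ arms.
\State \emph{Boltzmann phase:} in each of the next $K2^i$ slots $t$, pull arm
$k$ with probability
\[
p_k(t)\propto\exp\big(\eta\sqrt{t-1}\,r_k(t-1)\big).
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Graph-Structured Feedback}

Here the arms are the vertices of an undirected graph $G$, and a pull also
reveals the rewards of the neighbors of the pulled arm. The variant of ABE for
this setting, called Algorithm~2 in \citet{ABE} and below, uses a fixed maximal
independent set $\xi$ of $G$. Its pure exploration passes go through $\xi$ only,
its averages include all observed rewards, and it is otherwise identical to
Algorithm~\ref{alg:abe}. By maximality, each pass observes every arm. By
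independence, $|\xi|$ is at most the independence number $\beta(G)$.

\section{Analysis}

Neither algorithm uses $T$, so we let it run forever. Every arm is then observed
infinitely often. Whether an arm is observed in a slot is decided before the
rewards of that slot are drawn, so the successive observations of any one arm
are i.i.d.\ with that arm's distribution. Let $m_{k,s}$ be the average of the
first $s$ observations of arm $k$. The one external result that we use is the
inequality of \citet{Hoeffding}: for fixed $s\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:hoeffding}
\Prob(m_{k,s}\ge\mu_k+\epsilon)\le e^{-2s\epsilon^2},\qquad
\Prob(m_{k,s}\le\mu_k-\epsilon)\le e^{-2s\epsilon^2}.
\end{equation}

\subsection{Analysis of Algorithm \ref{alg:abe}}

Write $\tau_k(T)=\tau_k'(T)+\tau_k''(T)$, where the two terms count pulls in
pure exploration phases and in Boltzmann phases, respectively. The first $i$
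iterations contain $n_i=\sum_{j=1}^i\lfloor cj^\alpha\rfloor$ passes, and
comparison with an integral gives
\begin{equation}\label{eq:passes}
\frac{c\,i^{\alpha+1}}{\alpha+1}-i\;\le\;n_i\;\le\;\frac{c\,(i+1)^{\alpha+1}}{\alpha+1}.
\end{equation}
We first count the pure exploration pulls.

\begin{lemma}\label{lem:pure}
For every arm $k$ and every $T$,
\[
\tau_k'(T)\le c\,\frac{\{\log(\frac TK+2)+1\}^{\alpha+1}}{\alpha+1}.
\]
\end{lemma}
\begin{proof}
Let slot $T$ lie in iteration $i$. The earlier Boltzmann phases occupy
$K(2^i-2)\le T$ slots, so $i\le\log(\frac TK+2)$. Now use $\tau_k'(T)\le n_i$
and \eqref{eq:passes}.
\end{proof}

Next, we treat all the Boltzmann phases together. The idea is that, after the
first $\gamma_k$ iterations, an average of $s$ samples stays in use for
$O(Ke^{\delta s})$ Boltzmann slots, where $\delta=\Delta_k^2/16$. It is
misleading with probability only $O(e^{-2\delta s})$, so we can afford to charge
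it for all of those slots.

\begin{lemma}\label{lem:boltzmann}
For every arm $k\ne1$ and every $T$,
\[
\E[\tau_k''(T)]\le 2K2^{\gamma_k}+\frac{64K+8\eta^{-2}}{\Delta_k^2}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\Delta_k^2/16$. Call a sample size $s\ge1$ \emph{misleading} if
$m_{k,s}\ge\mu_k+\Delta_k/4$ or $m_{1,s}\le\mu_1-\Delta_k/4$, and let
\[
W=\sum_{s\text{ misleading}}e^{\delta s}.
\qquad\text{By \eqref{eq:hoeffding},}\qquad
\E[W]\le\sum_{s\ge1}e^{\delta s}\cdot2e^{-2\delta s}\le\frac2\delta=\frac{32}{\Delta_k^2}.
\]

Fix a sample path, and consider an iteration $i$ with $2^i>2^{\gamma_k}+W$.
Since $i>\gamma_k$, \eqref{eq:gamma} and \eqref{eq:passes} give
$\delta n_i\ge i(2\ln2-\delta)\ge i\ln2$. Thus $e^{\delta n_i}\ge2^i>W$, and no
$s\ge n_i$ is misleading, because its term alone would exceed $W$. In every
Boltzmann slot $t$ of this iteration, arms $1$ and $k$ have each been observed
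at least $n_i\ge1$ times. Hence $t\ge2$ and
$r_1(t-1)-r_k(t-1)\ge\Delta_k/2$, so that
\[
p_k(t)\le\frac{p_k(t)}{p_1(t)}\le e^{-\eta\Delta_k\sqrt{t-1}/2}.
\]
The other iterations have $2^i\le2^{\gamma_k}+W$, so together they contain at
most $2K(2^{\gamma_k}+W)$ Boltzmann slots. Therefore, on every sample path,
\begin{equation}\label{eq:path}
\sum_{\text{Boltzmann slots }t}p_k(t)
\le2K(2^{\gamma_k}+W)+\int_0^\infty e^{-\eta\Delta_k\sqrt x/2}\,dx
=2K(2^{\gamma_k}+W)+\frac{8}{\eta^2\Delta_k^2}.
\end{equation}
The set of Boltzmann slots is deterministic, and arm $k$ is pulled in such a
slot $t$ with probability $\E[p_k(t)]$. Taking expectations in \eqref{eq:path}
proves the lemma.
\end{proof}

Note that $W$ depends on future rewards. This causes no difficulty, since
\eqref{eq:path} holds pointwise and we never condition on $W$.

\begin{theorem}\label{thm:main}
For all $\eta,\alpha,c>0$ and all $T$, Algorithm~\ref{alg:abe} satisfies
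\[
\E[R(T)]\le\sum_{k\ne1}\bigg\{
c\,\frac{\Delta_k\{\log(\frac TK+2)+1\}^{\alpha+1}}{\alpha+1}
+2K2^{\gamma_k}\Delta_k+\frac{64K+8\eta^{-2}}{\Delta_k}\bigg\}.
\]
\end{theorem}
\begin{proof}
Add the bounds of Lemmas~\ref{lem:pure} and~\ref{lem:boltzmann}, multiply by
$\Delta_k$, and sum over $k\ne1$.
\end{proof}

For fixed algorithm parameters, Theorem~\ref{thm:main} gives
\eqref{eq:original} term by term, and in particular
$\E[R(T)]=O(K\log^{1+\alpha}T)$ as $T\to\infty$. This completes the proof under
the convention of \citet{ABE} that hidden constants may depend on those
parameters. For completeness, we check that \eqref{eq:original} also holds under
the stricter reading in which the constant may not depend on $c$.

\begin{corollary}\label{cor:uniform}
The bound \eqref{eq:original} holds with a hidden constant that depends only on
$\eta$ and $\alpha$, and only on $\eta$ when $\alpha\le1$.
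\end{corollary}
\begin{proof}
Let $A=64+8\eta^{-2}$ and $b=\min_{x>0}2^xx^{-2\alpha}>0$. Since
$\gamma_k^\alpha\ge1/(c\Delta_k)$, we have $2^{\gamma_k}\ge b/(c\Delta_k)^2$.
Also $A\le b/c+A^3c^2/b^2$, as the first term suffices when $c\le b/A$ and the
second suffices otherwise. So the last term in Theorem~\ref{thm:main} is at most
\[
\frac{AK}{\Delta_k}\le cK2^{\gamma_k}\Delta_k+\frac{A^3}{b^2}\cdot\frac{c^2K}{\Delta_k},
\]
which gives \eqref{eq:original}. If $\alpha\le1$, then
$x^{2\alpha}\le\max(1,x^2)\le2^{x+1}$ for $x>0$, so $b\ge1/2$.
\end{proof}

The dependence on $\eta$ cannot be removed. For any fixed $T$, the Boltzmann
phases tend to uniform play as $\eta\to0$, and uniform play has linear regret.

\subsection{Analysis of Algorithm 2}

No new estimate is needed for graph-structured feedback.

\begin{theorem}\label{thm:graph}
For all $\eta,\alpha,c>0$ and all $T$, Algorithm~2 satisfies
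\[
\E[R(T)]\le\sum_{k\in\xi,\,k\ne1}
c\,\frac{\Delta_k\{\log(\frac TK+2)+1\}^{\alpha+1}}{\alpha+1}
+\sum_{k\ne1}\bigg\{2K2^{\gamma_k}\Delta_k+\frac{64K+8\eta^{-2}}{\Delta_k}\bigg\}.
\]
In particular, $\E[R(T)]=O(\beta(G)\log^{1+\alpha}T)$ as $T\to\infty$.
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem:pure} applies to $k\in\xi$, and $\tau_k'(T)=0$ for
$k\notin\xi$. The proof of Lemma~\ref{lem:boltzmann} uses pure exploration only
to ensure that every arm has $n_i$ observations before the $i$th Boltzmann
phase, and this is still true. Combine the two bounds as before, and recall
that $|\xi|\le\beta(G)$.
\end{proof}

The calculation in Corollary~\ref{cor:uniform} puts this bound in the form
stated in \citet[Theorem~2]{ABE}.

\section{Conclusion}

We have derived both regret theorems for ABE from the sample-path inequality
\eqref{eq:path}. Pure exploration contributes the $\log^{1+\alpha}T$ term, which
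is a deterministic count. It also limits how long a misleading average can stay
in use, and this is why all the Boltzmann phases together add only a constant to
the expected regret.

\end{document}
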